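# Learning Stochastic Finite Automata from One Expert: Exact Limits and Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert lists strings by sampling a distribution without replacement. De la Higuera introduced this model and gave sufficient conditions for identifying a stochastic deterministic finite automaton (sdfa) from one such list. We give a necessary and sufficient condition. Two sdfa cannot be told apart exactly when they generate the same language and their probabilities are proportional outside a finite set. A single learner identifies every rational sdfa up to this relation, and no finite number of experts allows more. We then give a polynomial bound on the data. For strongly connected sdfa other than single cycles, one expert can be made to yield independent samples. The states, transitions and probabilities are then learned with data and time polynomial in the size of the automaton and its statistical parameters. If strong connectivity is weakened to de la Higuera's left infinite condition, three states can already require exponentially many examples.

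**Keywords:** grammatical inference, sampling without replacement, identification with probability one, sample complexity, stochastic automata.

## 1 Introduction and Related work

Learning stochastic automata from a *multisample*, that is from independent draws with repetitions, is well understood. State merging identifies sdfa in the limit with probability one [CO94, HT00], and non deterministic automata can be identified too [DE04]. Data polynomial in the size of the automaton alone does not suffice for identification [HO04]. Polynomial learning becomes possible once the distinguishability of the states and the expected length of the strings are taken as parameters [RST95, CT04, GVW05].

De la Higuera [Hig98] considered an *expert*, who never repeats a string, so that only the order of the examples reflects their probabilities. He gave algorithms, polynomial in the size of the sample, that estimate the probabilities of *left infinite* automata and find the structure of *order-distinguishable* ones in the limit. He asked three questions:

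1. Can order-distinguishability be replaced by a weaker or more descriptive condition?
2. Under what conditions is polynomial data enough?
3. Do several experts help?

We know of no later result on these questions. The multisample results do not apply directly: the first example is the only one that follows the target distribution.

We answer the three questions. Theorem 1 determines exactly what an expert reveals about an sdfa, and Theorem 2 gives a learner that recovers all of it, with no condition on the structure of the target. That learner also handles non deterministic automata. It works by enumeration, and polynomial update time is by itself a weak guarantee [Pit89]. Theorem 3 is stronger in this respect: for strongly connected automata other than single cycles, it bounds both the total data and the total time by a polynomial. Finitely many experts identify nothing in the limit that one does not (Corollary 1), and Proposition 1 limits the data they can save.

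Several ideas are borrowed. The description of sampling without replacement by exponential clocks is classical (see [Gne23]), and its form on a tree appears in [MTM14, KHW19]. The dichotomy in Theorem 1 is modelled on that of Kakutani [Kak48]. Proportionality outside a finite set is used in the hyper-minimisation of weighted automata [MQ11]. Learning by enumeration and by penalised likelihood goes back at least to [Ang88, BC91]. Ron and Rubinfeld [RR95] compare prefixes by their agreement over many suffixes, in a model with queries and persistent noise. Comparing two objects through their inner products with third ones is used in [ZLZ17]. Our last stage is the method of Clark and Thollard [CT04], with the $\ell_2$ distance as in [GVW05]. The main new tool is the simulation of a multisample from a single, passively observed expert (Proposition 2).

Section 2 sets up the model. Section 3 deals with identification in the limit and section 4 with polynomial data. Each of these two sections begins with an example of what cannot be done.

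## 2 Preliminaries

Let $X$ be a finite alphabet and $\lambda$ the empty string. An sdfa $A=\langle X,Q,q_0,P,\delta\rangle$ has, at each state $q$, a distribution $P(q,\cdot)$ on $X\cup\{\lambda\}$. A run at $q$ stops with probability $P(q,\lambda)$, and emits $a$ and moves to $\delta(q,a)$ with probability $P(q,a)$. The transition $\delta(q,a)$ exists exactly when $P(q,a)>0$. We assume that all states are reachable and that all runs stop with probability one.

We write $qu$ for $\delta(q,u)$, $D_q$ for the distribution generated from $q$, and $\pi_q(u)=D_q(uX^*)$. The index is omitted when $q=q_0$. Thus
$$\pi_q(uv)=\pi_q(u)\,\pi_{qu}(v),\qquad D_q(uv)=\pi_q(u)\,D_{qu}(v).$$
An sdfa is *left infinite* if $q_0$ lies on a cycle. A non deterministic stochastic automaton may have an initial distribution and several transitions with the same letter. An automaton is *rational* if its probabilities are rational, as in [Hig98]. Otherwise they may be any real numbers.

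An *expert* for a distribution $D$ on $X^*$ outputs a list $w_1,w_2,\dots$, where $w_n$ is drawn from $D$ conditioned on differing from $w_1,\dots,w_{n-1}$. If the support is exhausted, it outputs an end mark from then on. Let $\mu_D$ be the law of the list. The probability of $n$ given distinct first examples is
$$\ell_n(D)=\prod_{j=1}^n\frac{D(w_j)}{1-\sum_{i<j}D(w_i)} .$$
This is read as $0$ if some $D(w_j)=0$. An end mark contributes a factor $1$ if the support of $D$ has been exhausted, and $0$ otherwise. A learner *identifies* $D$ if, with probability one, it eventually keeps one automaton and that automaton generates $D$.

The *prefix tree* of a sample is the set of prefixes of its strings. An *antichain* is a set of strings none of which is a prefix of another.

**Lemma 1**

Give the strings $w$ of the support of $D$ independent exponential clocks $T_w$ of rates $D(w)$.

1. Sorting the strings by their clocks gives a list of law $\mu_D$. This remains true if all rates are multiplied by one positive constant.
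2. Let $D$ come from an sdfa and let $\pi(u)>0$. Let $T(u)$ be the least clock in $uX^*$, and let $u\,s(u)$ be the string that has it. Then $T(u)$ is exponential of rate $\pi(u)$, the suffix $s(u)$ has law $D_{q_0u}$, and the two are independent. The pairs $(T(u),s(u))$ along an antichain are independent.
3. Suppose reading stops at an example determined by the list read so far. Given the examples read and their clocks, the remaining waiting times of the other strings are independent and exponential, with unchanged rates.

**Proof**

The rates are summable, so almost surely finitely many clocks ring in any bounded time. The minimum of independent exponentials is exponential with the total rate. Its location is independent of its value and has probability proportional to the rates. This gives 2, since the sets $uX^*$ along an antichain are disjoint. Lack of memory gives 1 and 3 by induction on the number of examples. ◇

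We put $T(u)=\infty$ when $\pi(u)=0$. The learner does not see the clocks, but it knows $s(u)$ as soon as $u$ is in the prefix tree.

## 3 Learning in the limit

*Example.* Take two states $1$ and $2$. From either state, $a$ leads to $1$ and $b$ leads to $2$. The probabilities of $(\lambda,a,b)$ are $(\frac12,\frac14,\frac14)$ at state $1$ and $(\frac13,\frac13,\frac13)$ at state $2$. Then $D_2(w)=\frac43D_1(w)$ for every $w\ne\lambda$. By Lemma 1, the two choices of initial state differ only in the position of $\lambda$ in the list. So even a strongly connected automaton can hide its initial state.

We shall see that this is the only kind of obstruction.

**Definition 1**

Two distributions are *almost proportional*, written $D\approx D'$, if they have the same support and there is $c>0$ with $D'(w)=cD(w)$ for all but finitely many $w$. They are *indistinguishable* if $\mu_D$ and $\mu_{D'}$ have the same null sets.

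We use a standard fact about likelihood ratios. Under $\mu_D$, the ratio $R_n=\ell_n(D')/\ell_n(D)$ is a non negative supermartingale with $R_0=1$. Hence $\Pr(\sup_nR_n>y)\le 1/y$. Moreover $R_n$ converges almost surely to the density, with respect to $\mu_D$, of the absolutely continuous part of $\mu_{D'}$.

**Theorem 1**

1. For any distributions $D,D'$ on $X^*$, either they are indistinguishable or $\mu_D$ and $\mu_{D'}$ are mutually singular.
2. Two distributions generated by sdfa are indistinguishable if and only if they are almost proportional.

**Proof**

1\. The set of listed strings is almost surely the support, so different supports give singular laws. A common finite support gives positive probability to each of its orderings under both laws.

Suppose the support is common and infinite. Changing finitely many clocks leaves unchanged, for all large $j$, both $w_j$ and the set $\{w_1,\dots,w_{j-1}\}$. It therefore changes finitely many factors of $R_n$, all of them positive and finite. So $\{\liminf R_n>0\}$ is a tail event of independent clocks, and has probability $0$ or $1$ by Kolmogorov's law.

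If its probability is $0$, the laws are singular. If it is $1$, then $\mu_D\ll\mu_{D'}$. The laws are then not singular, and the same argument with the roles exchanged gives $\mu_{D'}\ll\mu_D$.

2\. Let $D\approx D'$ with constant $c$. Use clocks of rates $D(w)$ for one expert and $D'(w)/c$ for the other. The two product measures differ in finitely many coordinates, and in these both have positive densities on $(0,\infty)$. They have the same null sets, and so do the laws of the lists.

Conversely let $D\not\approx D'$. We may assume that the support $L$ is common and infinite. Put $\theta(w)=\log(D'(w)/D(w))$. We construct infinitely many disjoint pairs $(x_j,x'_j)$ of strings of $L$ such that

- the ratios $r_j=D(x_j)/D(x'_j)$ stay in a compact subset of $(0,\infty)$, and
- $\theta(x_j)-\theta(x'_j)$ is a constant $\gamma\neq0$.

Every long enough $w\in L$ can be written $xyz$, where $y\ne\lambda$ and $x,xy$ lead to the same state in the product of the two automata. The strings $w(k)=xy^kz$ satisfy
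$$D(w(k))=D(w)\rho_w^{\,k-1},\qquad D'(w(k))=D'(w)(\rho'_w)^{k-1}.$$
Here $0<\rho_w,\rho'_w<1$, because both sequences are summable. If $\rho_w\ne\rho'_w$ for some $w$, take the pairs $(w(2j),w(2j+1))$.

Otherwise $\theta$ is constant along each family. Since $D\not\approx D'$, there are long strings $w,\tilde w$ with $\theta(w)\ne\theta(\tilde w)$, and their families are disjoint. For every large $k$ there is $k'$ with $D(w(k))/D(\tilde w(k'))\in[\rho_{\tilde w},1]$, and $k'$ tends to infinity with $k$. A subsequence gives the required pairs.

The events "$x_j$ precedes $x'_j$" are independent under both laws. Their probabilities are $r_j/(1+r_j)$ under $\mu_D$ and $e^\gamma r_j/(1+e^\gamma r_j)$ under $\mu_{D'}$. The differences have a fixed sign and are bounded away from zero. By the strong law of large numbers the laws are singular. ◇

We now give a learner that reaches this limit. Let $\mathcal C$ be a non empty recursively enumerable class of rational stochastic automata, deterministic or not. List it as $A_1,A_2,\dots$, with repetitions, so that $A_i$ is computable in time polynomial in $i$. For instance, take the last automaton that the enumerator prints within $i$ steps, or a fixed member of $\mathcal C$ if there is none. Let $D^{(i)}$ be the distribution of $A_i$.

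**Algorithm learn-in-the-limit**

```
current ← 1
for n = 1, 2, ... do
    read the n-th output of the expert
    for i = 1 to n do  score(i) ← ℓ_n(D^(i)) / i³
    if some score exceeds 2·score(current) then
        current ← an index of largest score
    output A_current
end for
```

**Theorem 2**

Each update takes time polynomial in $n$ and the total length of the examples. For every target in $\mathcal C$, with probability one, the algorithm eventually keeps one automaton, whose distribution is indistinguishable from the target. In particular, when $\mathcal C$ is the class of all rational sdfa, every target is identified up to almost proportionality.

**Proof**

The scores are obtained from polynomially many products of rational matrices, sums and quotients, all of polynomial bit size.

Let $D=D^{(i_0)}$ be the target, and put $S_i(n)=i^{-3}\ell_n(D^{(i)})/\ell_n(D)$. Almost surely each $S_i(n)$ has a finite limit $S_i$. By Theorem 1, $S_i=0$ unless $D^{(i)}$ is indistinguishable from $D$.

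We have $\Pr(\sup_nS_i(n)>1/i)\le i^{-2}$. By the Borel–Cantelli lemma, almost surely $\sup_nS_i(n)\le1/i$ for all large $i$. Hence $S_i(n)\to S_i$ uniformly in $i$, and $S=\max_iS_i$ exists. Also $S\ge i_0^{-3}>0$.

For all large $n$, an index attaining $S$ is among those examined, and $|S_i(n)-S_i|\le S/10$ for every $i$. An index adopted at such a time has $S_i(n)\ge0.9S$, so its later values are at least $0.7S$. No later value of any index exceeds $1.1S$, so it is never replaced. Thus the index is eventually constant. Its limit satisfies $S_i\ge S/2>0$, which proves the claim. ◇

**Corollary 1**

A recursively enumerable class of rational sdfa is identifiable from one expert if and only if it contains no two different distributions that are almost proportional. The same criterion holds for any fixed finite number of independent experts.

**Proof**

Sufficiency is Theorem 2. If $D\approx D'$, then the laws of $k$ independent lists from $D$ and from $D'$ have the same null sets, also after the learner's coins are included. A learner that converges to $D$ almost surely under the first law therefore does so under the second. ◇

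For left infinite automata the criterion can be read on the automaton itself. Unlike order-distinguishability, it involves only pairs of states that contain $q_0$.

**Corollary 2**

Let $\mathcal C$ be the class of all left infinite rational sdfa, and let $A\in\mathcal C$. Suppose that $D_q\approx D$ implies $D_q=D$ for every state $q$ on a cycle of $A$. Then the algorithm identifies $A$. If this condition fails, there is $A'\in\mathcal C$ such that no learner identifies both $A$ and $A'$.

**Proof**

The algorithm converges to a left infinite automaton with distribution $D'\approx D$. Let $v\ne\lambda$ label a cycle at its initial state. For large $k$, the state $q=q_0v^k$ exists and lies on a cycle of $A$, and $D'$ is proportional to $D$ on $v^kX^*$. Conditioning on $v^kX^*$ and erasing $v^k$ gives $D'=D_q$. The hypothesis now gives $D'=D$.

If the condition fails at $q$, move the initial state to $q$, discard the unreachable states, and argue as in Corollary 1. ◇

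## 4 Learning from polynomial data

*Example.* Let $A$ have two states. At $q_0$ it stops with probability $\frac14$, loops on $a$ with probability $\frac12$, and goes to $q_1$ on $b$ with probability $\frac14$. At $q_1$ it stops, loops on $a$ or loops on $b$, each with probability $\frac13$.

For $0<\varepsilon\le1$, put $f(w)=(1+\varepsilon)D(w)$ if $w=a^j$ with $j$ odd, and $f(w)=D(w)$ otherwise. We have $f(aaw)=f(w)/4$, and both $f(b\,\cdot)$ and $f(ab\,\cdot)$ are proportional to $D_{q_1}$. So the normalisation of $f$ is generated by a three-state sdfa $A_\varepsilon$, in which the loop at $q_0$ has become a cycle of length two. The two states of this cycle stop with probabilities
$$\frac1{4(1+\varepsilon/6)}\quad\text{and}\quad\frac{1+\varepsilon}{4(1+\varepsilon/3)},$$
which differ by at least $\varepsilon/8$.

Both automata are left infinite, and by Theorem 1 an expert separates them in the limit. A multisample of size $O(\varepsilon^{-2})$ separates them by the frequency of the string $a$. From one expert exponentially many examples are needed.

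**Proposition 1**

Suppose a test reads $n$ examples from each of $k$ independent experts, and names the right one of $A$ and $A_\varepsilon$ with probability at least $2/3$ in both cases. Then $k\log(2kn)\ge c_0\,\varepsilon^{-2}$, where $c_0>0$ is an absolute constant.

**Proof**

Let $J=\lceil\log_2(720kn^3)\rceil$. Consider a hybrid system of clocks, with rates $f$ on the strings $a^j$ with $j<J$, and rates $D$ elsewhere.

The relative entropy of an exponential law from the one with $1+\varepsilon$ times its rate is $\varepsilon-\ln(1+\varepsilon)\le\varepsilon^2/2$. By Pinsker's inequality, $k$ hybrid systems are within total variation distance $\varepsilon\sqrt{kJ}/2$ of $k$ systems with rates $D$.

Couple a hybrid system with a system of rates $f$ by sharing all clocks except those of $a^j$ for $j\ge J$. The unshared clocks of the two systems have total rate at most $2^{1-J}$. Fix $n$ strings $bv$ with $|v|=\lceil\log_2n\rceil$. Each has rate at least $1/(36n^2)$. If they all ring before every unshared clock, the first $n$ examples of the two systems agree. Over the $k$ experts this fails with probability at most $72kn^32^{-J}\le1/10$.

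The test requires total variation distance at least $1/3$. Hence $\varepsilon\sqrt{kJ}/2\ge1/3-1/10$, and $J=O(\log(2kn))$. ◇

The difficulty is that nearly all examples go to $q_1$ and never come back. We therefore ask that runs can come back.

**Definition 2**

Let $B\ge2$ be an integer. An sdfa is *$B$-recurrent* if:

(a) $|Q|,|X|\le B$, every non zero $P(q,x)$ is at least $1/B$, and $\sum_u\pi_q(u)\le B$ for all $q$;

(b) $\|D_p-D_q\|_2\ge1/B$ for all $p\ne q$;

(c) for all $p,q$, a run started at $p$ visits $q$ with probability at least $1/B$;

(d) some state has at least two outgoing transitions.

The sum in (a) is one plus the expected length of a string generated from $q$. Condition (b) follows from the usual $\ell_\infty$ distinguishability of [RST95, CT04]. Every minimal strongly connected sdfa with an infinite language, other than a single cycle, is $B$-recurrent for some $B$.

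For large $B$ and $\varepsilon=8/B$, both automata of the example satisfy (a), (b) and (d), and they satisfy (c) when $p$ is the initial state. One expert needs $e^{\Omega(B^2)}$ examples to separate them. So (c) cannot be weakened to reachability from $q_0$, even for left infinite automata.

**Theorem 3**

There is a randomised learner with the following property. It is given $B,\varepsilon,\alpha$ and one expert for a $B$-recurrent sdfa $A$. Its number of examples and its running time are polynomial in $B$, $1/\varepsilon$ and $1/\alpha$. With probability at least $1-\alpha$ it returns a string $x$ and an sdfa $\hat A$ such that, after renaming the states,

- $\hat A$ has exactly the states and transitions of $A$,
- each probability of $\hat A$ is within $\varepsilon$ of that of $A$, and
- the initial state of $\hat A$ is $q_0x$.

The example of section 3 shows that $q_0$ itself cannot always be found. We return to this in Corollary 3.

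The plan is to find many incomparable prefixes that lead to the same state. By Lemma 1 their first continuations form a multisample. We cannot expect to recognise directly whether two prefixes $u,u'$ lead to the same state. But if $uv$ and $u'v$ lead to different states for a noticeable fraction of the suffixes $v$, the difference can be measured. If they do not, then appending a random $v$ brings them to the same state.

We first need to control how fast the prefix tree grows. Put
$$Z_q(t)=\sum_{u\in X^*}\min(1,t\pi_q(u)),\qquad Z(t)=\max_qZ_q(t).$$
By Lemma 1, the expected size of the prefix tree at clock time $t$ is at most $Z(t)$.

**Lemma 2**

Let $A$ be $B$-recurrent.

1. For $t,t'\ge1$ we have $Z(tt')\le t'Z(t)$ and $Z(tt')\le2B\,Z(t)Z(t')$.
2. For every integer $N\ge1$ there is $t\ge1$ with $Z(t)=3B^2N$. For this $t$ and every state $q$, there is an antichain of $N$ strings $v$ with $\pi_q(v)\ge1/(Bt)$.

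**Proof**

Each $Z_q$ is non decreasing and concave with $Z_q(0)=0$, which gives the first inequality.

Let $Y=\{u:\pi_q(u)\ge1/t\}$. Let $\partial Y$ be the set of strings $ua\notin Y$ with $u\in Y$, $a\in X$ and $\pi_q(ua)>0$. It is an antichain, and its elements have $1/(Bt)\le\pi_q<1/t$. Also $|Y|\le Z(t)$ and $|\partial Y|\le B|Y|$. Every string outside $Y$ with $\pi_q>0$ has a prefix in $\partial Y$, so
$$Z_q(tt')\le|Y|+\sum_{v\in\partial Y}Z_{qv}\big(tt'\pi_q(v)\big)\le|Y|+|\partial Y|\,Z(t').\tag{1}$$
Since $Z(t')\ge1$, the second inequality follows.

By (c) and (d) every state has an outgoing transition, so $Z(t)\to\infty$. By (a), $Z$ is continuous and $Z(1)\le B$. The required $t$ therefore exists.

The leaves of the finite tree $Y\cup\partial Y$ are exactly the elements of $\partial Y$, so it has fewer than $|\partial Y|$ branching nodes. From any state, a state with two outgoing transitions is reached in at most $B-1$ steps. Hence every node is at most $B-1$ steps above a leaf or a branching node, and $|Y|\le2B|\partial Y|$. With $t'=1$ in (1) we obtain $Z_q(t)\le3B|\partial Y|$.

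Finally let $p$ be any state. The strings $y$ that lead from $q$ to $p$ for the first time form an antichain, and $\sum_y\pi_q(y)\ge1/B$ by (c). By concavity,
$$Z_q(t)\ge\sum_yZ_p\big(t\pi_q(y)\big)\ge\sum_y\pi_q(y)Z_p(t)\ge Z_p(t)/B .$$
Thus $|\partial Y|\ge Z(t)/(3B^2)=N$. ◇

In a prefix tree with at least two leaves, the *separator* of a leaf is its shortest prefix that is not a prefix of another leaf. The separators form an antichain. Each has a sibling in the tree, and the nodes below it form a single path. A new example increases the number of leaves by zero or one.

Given $B$, $\alpha\in(0,1)$ and a desired sample size $K$, set
$$\beta=\frac\alpha{11},\quad M=\Big\lceil\frac{2KB^2}\beta\Big\rceil,\quad H=\Big\lceil\frac{BM}\beta\Big\rceil,\quad\xi=\frac\beta{6B^4},\quad N=H+\Big\lceil\frac{M^2}{\beta\xi^2}\Big\rceil .$$

**Algorithm simulate**

1. Read examples until the prefix tree has $H$ leaves. Let $U$ be its set of separators.
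2. Draw $u_0$ uniformly from $U$. Consider the examples that begin with $u_0$, with $u_0$ erased. Read until their prefix tree has $N$ leaves, and let $V$ be its set of separators.
3. Call $u\in U\setminus\{u_0\}$ *complete* once all the strings $uv$, $v\in V$, are in the prefix tree. Reading further if necessary, let $W$ consist of the first $M$ elements to have become complete.
4. Draw $v^*$ uniformly from $V$. For distinct $u,u'\in W$ compute
$$\hat g(u,u')=\tfrac1N\,\big|\{v\in V\setminus\{v^*\}:s(uv)=s(u'v)\}\big| .$$
5. For $u\in W$, let $C(u)$ be the set of $u'\in W$ such that $|\hat g(u,z)-\hat g(u',z)|\le2\xi$ for all $z\in W\setminus\{u,u'\}$. Let $C=C(\bar u)$ be a largest of these sets.
6. Draw distinct $u_1,\dots,u_K$ uniformly from $C$, failing if $|C|<K$. Return $x=u_1v^*$ and the strings $s(u_1v^*),\dots,s(u_Kv^*)$.

**Convergence of the algorithm.**

**Proposition 2**

Let $A$ be $B$-recurrent.

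1. With probability at least $1-\alpha$, *simulate* stops after reading examples whose number and total length are bounded by a fixed polynomial in $B,K,1/\alpha$.
2. There is an event $E$ of probability at least $1-\alpha$ on which it returns. Conditionally on $E$ and $x$, the $K$ returned strings are independent with law $D_{q_0x}$.

**Proof of 1**

Take $t$ from Lemma 2 for the above $N$. Put $c=B^2HN/\beta$ and $r=ct$. In this proof "time" means clock time.

*Nodes with siblings are not too improbable.* For a node $ya$, the time $T(ya)$ is independent of the time at which a sibling first appears, and the latter has rate at most $\pi(y)$. Let $\sigma\ge r$. The probability that the tree at time $\sigma$ contains a node $ya$ with a sibling and with $\pi(ya)<\sigma^{-3}$ is at most
$$\sum_{y,a}(\sigma\cdot\sigma^{-3})(\sigma\pi(y))\le B^2/\sigma\le\beta .\tag{2}$$

*Step 1.* Take the antichain of Lemma 2 for $q_0$. Its $N\ge H$ strings are all in the tree at time $r$, except with probability $Ne^{-r/(Bt)}\le NB/c\le\beta$. Step 1 is then over by time $r$. By (2), except with further probability $\beta$, every $u\in U$ has $\pi(u)\ge r^{-3}$.

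*Step 2.* Condition on such a history of step 1 and on $u_0$. Lemma 2 for the state $q_0u_0$ gives $N$ incomparable strings $u_0v$ with $\pi(u_0v)\ge r^{-3}/(Bt)$. By Lemma 1 they are all present after a further time $r^4$, except with probability $Ne^{-r/(Bt)}\le\beta$. Step 2 is then over by time $r^5$. By (2) with $\sigma=r^5$, outside one more event of unconditional probability at most $\beta$,
$$\pi_{q_0u_0}(v)\ge\pi(u_0v)\ge r^{-15}\qquad\text{for all }v\in V .$$

*Step 3.* The states reached by at most $M$ elements of $U$ account for at most $BM$ elements. So, except with probability $BM/H\le\beta$, at least $M$ elements $u\ne u_0$ of $U$ lead to the state $q_0u_0$. For these, $\pi(uv)\ge r^{-18}$ for all $v\in V$.

The set $V$ is determined by the clocks in $u_0X^*$. Given the history of step 1 and $u_0$, these are independent of the other clocks, so we may condition on them too. All these strings $uv$ are then present within time $r^{19}$ of the end of step 1, except with probability $HNe^{-r}\le\beta$. Step 3 is then over by time $r^{20}$.

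*Size of the data.* By Lemma 2,
$$Z(r^{20})\le(2BZ(r))^{20}\le(2BcZ(t))^{20}=(6B^3cN)^{20}.$$
By Markov's inequality, the tree at time $r^{20}$ has at most $(6B^3cN)^{20}/\beta$ nodes, except with probability $\beta$. The size of the tree bounds both the number of examples and the length of each. The exceptions have total probability at most $7\beta$. ◇

**Proof of 2**

Let $\mathcal F$ be generated by the history of step 1 with its clocks, by $u_0$, by the clocks in $u_0X^*$, and by the times $T(uv)$ for $u\in U\setminus\{u_0\}$, $v\in V$. An element $u$ becomes complete at time $\max_{v\in V}T(uv)$. So $\mathcal F$ determines whether step 3 ends, and determines $W$ if it does. By part 1, step 3 ends except with probability $7\beta$. Assume that it does.

Call $uv$ *old* if it was in the tree at the end of step 1. The tree below $u$ was then a path and $V$ is an antichain, so each $u$ has at most one old $uv$. The strings $uv$ form an antichain. By Lemma 1, given $\mathcal F$, the suffixes $s(uv)$ for $u\in W$, $v\in V$ are independent. They are constant for old $uv$ and have law $D_{q_0uv}$ otherwise. The draw of $v^*$ is independent of them.

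*The estimates are accurate.* For $u,u'\in W$, possibly equal, put
$$g(u,u')=\frac1N\sum_{v\in V}\langle D_{q_0uv},D_{q_0u'v}\rangle ,$$
with the inner product of $\ell_2(X^*)$. This depends on $u,u'$ only through the states $q_0u$ and $q_0u'$.

Condition on $\mathcal F$ and $v^*$, and let $u\ne u'$. The indicators counted in $\hat g(u,u')$ are independent. Apart from at most two, their means are the corresponding inner products, and the term of $v^*$ is missing. So $\hat g$ has bias at most $3/N$ and variance at most $1/(4N)$. As $N\ge12$, its mean square error is at most $1/N$. Except with probability $M^2/(N\xi^2)\le\beta$, we therefore have
$$|\hat g(u,u')-g(u,u')|\le\xi\qquad\text{for all distinct }u,u'\in W.\tag{3}$$

*Most elements of $C$ are close to each other.* Assume (3). Then $C(u)$ contains every element of $W$ with the same state as $u$, so $|C|\ge M/B\ge K$. Call $u\in W$ *common* if at least three elements of $W$ lead to $q_0u$. At most $2B$ elements are not common. Hence $u_1,\dots,u_K$ are all common, except with probability $2KB^2/M\le\beta$.

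Define
$$d(u,u')=g(u,u)+g(u',u')-2g(u,u')=\frac1N\sum_{v\in V}\|D_{q_0uv}-D_{q_0u'v}\|_2^2 .$$
We claim that $d(u,u')\le12\xi$ for all common $u,u'\in C$. This is clear if they have the same state. Otherwise choose $z\in W\setminus\{u,\bar u\}$ with the same state as $u$, so that $z\ne u'$. Since $u,u'\in C(\bar u)$, we have $|\hat g(u,z)-\hat g(u',z)|\le4\xi$. By (3), $|g(u,u)-g(u',u)|\le6\xi$. Exchanging $u$ and $u'$ and adding proves the claim.

*A random suffix synchronises them.* Call $v\in V$ *bad* if $q_0uv\ne q_0u'v$ for some $u,u'\in W$ with $d(u,u')\le12\xi$. The set of bad suffixes is determined by $\mathcal F$. By (b), each unordered pair of states $\{q_0u,q_0u'\}$ is responsible for at most $12\xi B^2N$ of them. So there are at most $6\xi B^4N=\beta N$ in all, and $v^*$ is bad with probability at most $\beta$. The probability that some $uv^*$ with $u\in W$ is old is at most $M/N\le\beta$.

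*Independence.* Let $E$ be the event that step 3 ends, (3) holds, all the $u_i$ are common, $v^*$ is not bad, and no $uv^*$ with $u\in W$ is old. Then $\Pr(E)\ge1-11\beta=1-\alpha$. On $E$, all the strings $u_iv^*$ lead to $q_0x$.

The event $E$ and the $u_i$ are determined by $\mathcal F$, the learner's coins, and the suffixes $s(uv)$ with $v\ne v^*$. Given all of these, on $E$, the strings $s(u_iv^*)$ are still independent with law $D_{q_0x}$. ◇

Any multisample learner can now be applied. For completeness we prove the version of [CT04] that we need.

**Lemma 3**

Let $A$ be $B$-recurrent, $q$ any state and $\varepsilon<1/B$. From independent strings of law $D_q$ one can find, with probability at least $1-\alpha$, the transition graph of $A$ rooted at $q$ and all its probabilities within $\varepsilon$. The number of strings is polynomial in $B,1/\varepsilon,1/\alpha$, and the time is polynomial in their number and total length.

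**Proof**

Let $h=\lceil(B^2+1)(1+25B^2+\varepsilon^{-2})/\alpha\rceil$. We grow a graph $G$ whose vertices each carry a bag of $h$ strings. At first $G$ is a single root, with $h$ sample strings as its bag.

In each round, take $4B^4h$ new strings and follow each from the root. If a string meets a missing edge $(p,a)$, put its remainder after $a$ in a bag for $(p,a)$. If no such bag receives $h$ strings, stop. Otherwise take the first pair $(p,a)$ whose bag does, and keep the first $h$ strings of that bag. If their empirical distribution is within $1/(2B)$ in $\ell_2$ of that of some vertex, send the edge $(p,a)$ to that vertex. If not, send it to a new vertex carrying this bag. Run at most $B^2+1$ rounds.

Suppose that $G$ is so far a subgraph of $A$ rooted at $q$. Given which strings enter which bags, the remainders in the bag for $(p,a)$ are independent with law $D_{pa}$. An empirical distribution of $h$ draws has mean square $\ell_2$ error at most $1/h$. Its error therefore exceeds $1/(5B)$ with probability at most $25B^2/h$. As long as no bag has such an error, (b) makes each decision correct.

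If $G$ is not all of $A$, some transition out of a vertex of $G$ is missing. By (a) and (c), a string uses that transition, and so meets a missing edge, with probability at least $B^{-2}$. By Chebyshev's inequality, at least $B^2h$ strings meet a missing edge, except with probability $1/h$. Some bag then receives $h$ of them. If $G$ is all of $A$, no string meets a missing edge and the procedure stops.

Finally estimate $P(p,\cdot)$ by the frequencies of the first letters, and of $\lambda$, in the bag of $p$. For one bag, some error exceeds $\varepsilon$ with probability at most $1/(h\varepsilon^2)$. Zero probabilities are estimated as zero, and positive ones stay positive because $\varepsilon<1/B$. A union bound over at most $B^2+1$ rounds and $B^2+1$ bags completes the proof. ◇

**Proof of Theorem 3**

We may assume $\varepsilon<1/B$. Let $K$ be the sample size of Lemma 3 for confidence parameter $\alpha/3$. Run *simulate* with $K$ and $\alpha/3$, giving up if the data read exceeds the bound of Proposition 2. Pass its output to the procedure of Lemma 3. The three sources of failure have total probability at most $\alpha$, and all computations are polynomial in the parameters and the data read. ◇

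**Corollary 3**

Let $A$ be $B$-recurrent, with probabilities that are fractions of denominator at most $B$.

1. Suppose each letter acts injectively on the states where it is defined. Then $A$, including its initial state, is found exactly with probability at least $1-\alpha$, with data and time polynomial in $B$ and $1/\alpha$.
2. In general, suppose some rule that is told everything except the initial state finds that state from $n$ examples, with error probability at most $\alpha$ whichever state it is. Then $A$ is found exactly from $\max(n,\mathrm{poly}(B,1/\alpha))$ examples, with error probability at most $(B+1)\alpha$, in time polynomial in the parameters and the data.

**Proof**

Distinct fractions of denominator at most $B$ differ by at least $B^{-2}$. So Theorem 3 with $\varepsilon=1/(3B^2)$, followed by rounding, gives the probabilities exactly.

In case 1, $q_0$ is the only state from which $x$ leads to the initial state of $\hat A$.

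In case 2, choose a state $q$ that maximises $\ell_n(D_q)$, breaking ties uniformly at random. With the true automaton, this rule minimises the sum of the error probabilities over the possible initial states. Each of them is therefore at most $B\alpha$. Add the error probability of Theorem 3. ◇

## Conclusion

An expert reveals an sdfa exactly up to almost proportionality. One learner recovers this much for every rational sdfa, and finitely many further experts add nothing in the limit. For $B$-recurrent automata, polynomial data and time give the whole automaton apart from its initial state. With probabilities of bounded denominator, the remaining cost is that of finding the initial state when everything else is known. For left infinite automata in general, exponential data is unavoidable.

Some problems remain. The polynomial in Theorem 3 has a very large degree, which we have not tried to reduce, and it depends on $1/\alpha$ rather than $\log(1/\alpha)$. Single cycles are covered by Theorem 2 but not by Theorem 3, since their prefix trees never branch. For non deterministic automata Theorem 2 reaches the limit set by indistinguishability, but we have no combinatorial description of that relation.
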